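# The Price of Negative Mass: Q(λ)-C51 Is Consistent Only When It Is Retrace

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy distributional Q(λ) (Tang et al., 2024) avoids importance sampling and in exchange produces signed targets. Its guarantees are proved for signed iterates, whereas its agent, Q(λ)-C51, fits a softmax to these targets. We show that the guarantees cannot be extended to the agent, however close the behavior policy $\mu$ is to the target policy $\pi$. Tabular Q(λ)-C51 is consistent under grid refinement if and only if $\lambda\mu\le\pi$, which is exactly when it is an instance of Retrace. Otherwise its Q-values have a worst-case bias that no number of atoms removes. For greedy targets this bias has the same order as that of making no off-policy correction. The lower bound holds for every rule that discards non-positive weights and treats equal weights equally. We also construct spurious fixed points for arbitrarily close policies. By contrast, a Cramér projection onto probability distributions keeps the original guarantees without signed iterates.

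## 1. Introduction

Distributional reinforcement learning (RL) estimates the law of the random return (Bellemare et al., 2017a). Multi-step targets speed up this estimation, but off-policy they need a correction. Distributional Retrace obtains one from importance ratios, and its targets are probability distributions (Tang et al., 2022). Off-policy distributional Q(λ) uses a constant trace instead, and its targets can have negative mass (Tang et al., 2024).

Tang et al. (2024) handle this negative mass in two ways. Their analysis keeps it: the iterates are signed measures on a grid. When the two policies lie within a contraction radius, these iterates converge, with an error that vanishes as the grid is refined. Their agent cannot keep it, since its prediction is a softmax. It minimizes a cross-entropy against the signed target, a step the authors describe as heuristic.

One might expect the two to agree on a fine grid, because the exact fixed point has no negative mass. In this work we show that they do not, and determine how far apart they can be. The findings are as follows; see also Table 1.

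**Bias on every fine grid.** Q(λ)-C51 implicitly thresholds its target (Section 3). Let $\kappa$ be the amount by which the trace exceeds the Retrace limit. For returns in $[-1,1]$, the worst-case bias in the Q-values has order $\min\{1,\kappa/(1-\gamma)\}$, however fine the grid. The lower bound applies to a whole class of ways to remove negative mass, and makes the Retrace condition necessary (Sections 4.1 and 4.2).

**No contraction radius.** Even when the true returns lie exactly on the grid, the true solution can fail to attract nearby iterates. This happens for arbitrarily close policies (Section 4.3).

**Signed iterates are not needed.** Projecting onto probability distributions in the Cramér distance preserves the radius and error bound of the signed categorical algorithm (Section 5).

| Treatment of the target | Iterates | Unique fixed point for all small $\kappa$ | Worst-case error on fine grids |
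|---|---|---|---|
| Signed projection | signed | yes | tends to $0$ |
| Q(λ)-C51 | distributions | no | $\Theta(\kappa/(1-\gamma))$ |
| Any weight-based rule | distributions | not in general | $\Omega(\kappa/(1-\gamma))$ |
| Cramér projection onto distributions | distributions | yes | tends to $0$ |

*Table 1. Ways to handle a signed target. The last column is for returns in $[-1,1]$, rational $\gamma\ge2/3$, $\lambda\le\gamma$ and $\kappa\le(1-\gamma)/8$.*

## 2. Background

Consider a finite Markov decision process (MDP) with discount $\gamma\in(0,1)$. Each transition draws a reward and a next state jointly, and may end the episode. Rewards take finitely many values. As usual, the estimate at the terminal state is fixed to $\delta_0$. An MDP is *acyclic* if no non-terminal state can be visited twice.

We write $\eta^\pi(x,a)$ for the return distribution, $Q^\pi$ for its mean, and $Q_\eta$ for the mean of an estimate $\eta$. The Cramér distance $\ell_2$ is the $L^2$ distance between cumulative distribution functions, and $\bar\ell_2$ is its maximum over state-action pairs. Let $\epsilon=\max_x\sum_a|\pi(a|x)-\mu(a|x)|$.

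### 2.1 Off-policy distributional Q(λ)

Fix $\lambda\in(0,1)$, and let $\mathrm b_{r,\gamma}(z)=r+\gamma z$. The operator of Tang et al. (2024) is

$$\mathcal A\eta(x,a)=\eta(x,a)+\mathbb E_\mu\Big[\sum_{t\ge0}\lambda^t(\mathrm b_{G_{0:t-1},\gamma^t})_\#(\mathcal T^\pi\eta-\eta)(X_t,A_t)\Big],$$

where $\mathcal T^\pi$ is the distributional Bellman operator and $G_{0:t-1}=\sum_{s<t}\gamma^sR_s$. It satisfies $\mathcal A\eta^\pi=\eta^\pi$. Splitting off the first transition shows that the back-up $V=\mathcal A\eta$ solves

$$V(x,a)=\mathbb E\big[(\mathrm b_{R_0,\gamma})_\#W(X_1)\big],\qquad W(y)=\sum_b\Big[\lambda\mu(b|y)V(y,b)+(\pi-\lambda\mu)(b|y)\,\eta(y,b)\Big],\tag{1}$$

with $W=\delta_0$ at termination. For fixed $\eta$, the right side is a $\lambda$-contraction in $V$ under total variation, so the solution is unique.

Negative mass enters through the coefficients $\pi-\lambda\mu$. Define the *excess trace*

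$$\kappa=\max_x\sum_a\big(\lambda\mu(a|x)-\pi(a|x)\big)_+\ \le\ \lambda\epsilon/2 .$$

Equality holds when $\pi$ is deterministic. The condition $\kappa=0$ says that $\lambda\le\pi/\mu$, which is the Retrace condition (Munos et al., 2016). In that case $\mathcal A$ maps distributions to distributions.

### 2.2 Categorical representation

Fix atoms $z_1<\dots<z_m$. We assume that the grid *covers* the MDP: terminal rewards lie in $[z_1,z_m]$, and $\mathrm b_{r,\gamma}$ maps this interval into itself for all other rewards $r$.

The projection $\Pi_c$ is the linear map that splits each point mass between its two neighboring atoms and preserves its mean. It is the $\ell_2$-orthogonal projection onto unit-mass signed measures on the grid (Rowland et al., 2018; Bellemare et al., 2023).

Tang et al. (2024, Section 4.1) show that $\Pi_c\mathcal A$ has Lipschitz constant at most

$$\beta_2=\frac{\sqrt\gamma\,(1-\lambda+\lambda\epsilon)}{\sqrt{(1-\lambda)(1-\lambda\gamma)}}$$

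under $\bar\ell_2$. When $\beta_2<1$, its unique fixed point $\eta$ satisfies

$$\bar\ell_2(\eta,\eta^\pi)\le\frac{\bar\ell_2(\Pi_c\eta^\pi,\eta^\pi)}{\sqrt{1-\beta_2^2}}.\tag{2}$$

## 3. What Q(λ)-C51 computes

We study the agent with one vector of logits $\theta$ per state-action pair, and with expected gradients. Its prediction is $p_\theta=\mathrm{softmax}(\theta)$. Its loss is a signed combination of C51 cross-entropies, with expectation $-\sum_iq_i\log p_{\theta,i}$. Here $q=\Pi_c\mathcal Ap_{\theta^-}$, and $\theta^-$ denotes the target parameters. Since $\sum_iq_i=1$, Algorithm 1 of Tang et al. (2024) becomes

$$\theta_{k+1}=\theta_k+\sigma(q_k-p_{\theta_k}),\qquad\theta^-_{k+1}=(1-\tau)\theta^-_k+\tau\theta_{k+1},\tag{3}$$

where we take $\sigma,\tau\in(0,1]$.

If $q$ has a negative entry, the loss is unbounded below. The prediction nevertheless has a limit. Let

$$\mathrm{sp}(q)_i=(q_i-\chi)_+,$$

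where the threshold $\chi\ge0$ makes the entries sum to one. This is the Euclidean projection onto the simplex, known as sparsemax (Martins and Astudillo, 2016).

**Lemma 1 (Implicit thresholding).** *If $q_k\to q$ in (3), then $p_{\theta_k}$ and $p_{\theta_k^-}$ converge to $\mathrm{sp}(q)$. Consequently, on an acyclic MDP, Q(λ)-C51 converges from every initialization to the unique fixed point of*

$$\eta_{k+1}=\mathrm{sp}(\Pi_c\mathcal A\eta_k).\tag{4}$$

All proofs are in the appendix. On a general MDP, (4) describes the agent when each target is held fixed until the prediction has converged.

A different loss could remove the negative mass differently. We therefore prove the bias bounds for a larger class.

**Definition (Weight-based rule).** A weight-based rule turns a signed vector $q$ of total mass one into a probability vector $p$ such that:

1. $p=q$ whenever $q\ge0$;
2. $p_i=0$ whenever $q_i\le0$;
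3. $p_i=p_j$ whenever $q_i=q_j$.

A *weight-based recursion* obtains each $\eta_{k+1}(x,a)$ by applying such a rule to $\Pi_c\mathcal A\eta_k(x,a)$.

Sparsemax is an example, as is clipping at zero and renormalizing. The rule may be discontinuous or random, and may depend on the pair $(x,a)$, the history and the MDP.

## 4. Lower bounds

### 4.1 A bias that survives grid refinement

Here the grid has $2M+1$ evenly spaced atoms on $[-1,1]$. The policies $\pi$ and $\mu$ are any two action distributions, used at every state. Let

$$B=\{a:\lambda\mu(a)>\pi(a)\},\qquad w=\lambda\mu(B)=\kappa+\pi(B).$$

For deterministic $\pi$ we have $w=\kappa=\lambda\epsilon/2$.

**Theorem 1 (Bias on every fine grid).** *Let $\gamma\ge2/3$, $\kappa>0$ and $M\ge4/(1-\gamma)$. There is an acyclic MDP with a pair $(x,a)$ such that*

$$Q^\pi(x,a)\ \ge\ \frac{1-\gamma\lambda}{16}\cdot\frac{\kappa}{1-\gamma+5w},$$

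*while every weight-based recursion, from every initialization, has $Q_{\eta_k}(x,a)=0$ for all large $k$. In particular, Q(λ)-C51 converges to the value $0$ at $(x,a)$.*

This MDP depends on the grid. For rational discounts, one MDP serves for infinitely many grids, and the factor $1-\gamma\lambda$ disappears.

**Theorem 2 (Bias on a fixed MDP).** *Let $\gamma\ge2/3$ be rational and $\kappa>0$. There is an acyclic MDP with a pair $(x,a)$ such that*

$$Q^\pi(x,a)\ \ge\ \frac1{17}\cdot\frac{\kappa}{1-\gamma+2w},$$

*while, for every $M$ in an infinite arithmetic progression, every weight-based recursion has $Q_{\eta_k}(x,a)=0$ for all large $k$, from every initialization.*

The mechanism is visible in (1). An action in $B$ contributes a multiple of $V-\eta$, its back-up minus its stored estimate. Even the best estimate differs from the back-up by rounding. This difference is small in Cramér distance, but its total variation need not be small. One step earlier in the trajectory it appears as weights proportional to $(-1,2,-1)$ on three adjacent atoms, with a size that does not depend on the spacing.

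Once the negative weights are discarded, the central weight is spurious probability. A rule might try to remove that weight too. We prevent this by placing a real outcome of equal weight at the mirror-image return. The output must then be symmetric, while the true mean accumulates over the horizon.

The order of the bias is sharp.

**Lemma 2 (Matching upper bound).** *Let $\lambda\le\gamma$. On any MDP, a weight-based recursion whose rule satisfies $p_i\le(q_i)_+$, such as (4), has*

$$\limsup_k\|Q_{\eta_k}-Q^\pi\|_\infty\le(z_m-z_1)\min\Big\{1,\frac{4\kappa}{1-\gamma}\Big\}.$$

These results have three consequences.

**No approximation factor.** On $[-1,1]$, a difference of means is at most $\sqrt2$ times the Cramér distance, while $\bar\ell_2(\Pi_c\eta^\pi,\eta^\pi)\le M^{-1/2}$. So (2) fails for Q(λ)-C51 with any grid-independent constant, however small $\kappa>0$ is.

**Comparison with no correction.** Peng's Q(λ) omits the off-policy correction and evaluates $(1-\lambda)\pi+\lambda\mu$ instead of $\pi$ (Harutyunyan et al., 2016). For returns in $[-1,1]$, subtracting the two Bellman equations bounds its bias by $\min\{2,\lambda\epsilon/(1-\gamma)\}$. For deterministic $\pi$, Theorem 2 matches this up to an absolute constant. Under the C51 loss, the correction gains at most a constant factor in the worst case.

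**The standard grid.** The construction also works on coarse grids. Take 51 atoms on $[-10,10]$, $\gamma=0.99$ and $\lambda=0.4$. Let $\pi$ be deterministic, and let $\mu$ deviate from it with probability $0.01$. Formula (8) in the appendix gives an MDP with true value above $0.17$ and learned value $0$. The signed recursion finds the exact value on this MDP, since it is acyclic and $\Pi_c$ preserves means.

### 4.2 The Retrace condition is necessary

Call Q(λ)-C51 *consistent* for $(\gamma,\lambda,\pi,\mu)$ if the $\bar\ell_2$ error of its limit tends to zero as $M\to\infty$, uniformly over acyclic MDPs covered by $[-1,1]$.

**Corollary 1 (Consistency).** *For $\gamma\ge2/3$, Q(λ)-C51 is consistent if and only if $\lambda\mu(a)\le\pi(a)$ for every action $a$.*

**Other traces.** Consider action-dependent traces $c(a)\in[0,1)$ with $\bar\lambda=\sum_ac(a)\mu(a)>0$. Their expected operator is that of Q($\bar\lambda$) with behavior policy $c\mu/\bar\lambda$. They are therefore consistent exactly when $c\mu\le\pi$. If $c$ is chosen without knowing $\mu$, and must work for every fully supported $\mu$, this forces $c\le\pi$. Among such traces, none can exceed those of Tree Backup (Precup et al., 2000).

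**Target mixing.** Tang et al. (2024) use the target $\pi=\alpha g+(1-\alpha)\mu$, where $g$ is the greedy action. For fixed $g$,

$$\kappa=(\alpha+\lambda-1)_+\,(1-\mu(g)).$$

So with any exploration, consistency holds exactly when $\alpha+\lambda\le1$. Their plotted Atari results use $\alpha=0.6$ and $\lambda=0.4$, which lies on this boundary. There $\pi-\lambda\mu=(1-\lambda)g$, so the expected target is that of distributional Peng's Q(λ) and has no negative mass. They also report that $\alpha=1$ performs worse. This agrees with Corollary 1, although our results do not establish its cause.

### 4.3 No contraction radius

The bias above starts from rounding error in the true returns. The next result shows that the agent can fail even when there is none.

**Theorem 3 (Spurious fixed points).** *For all $\gamma,\lambda\in(0,1)$ and $\epsilon\in(0,2)$, there are a deterministic MDP, a deterministic $\pi$, a policy $\mu$ at distance $\epsilon$, and an unevenly spaced grid with the following properties.*

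1. *Every $\eta^\pi(x,a)$ is a point mass on an atom, so $\eta^\pi$ is a fixed point of (4).*
2. *There are initializations arbitrarily close to $\eta^\pi$ from which (4) does not converge to $\eta^\pi$.*
3. *Recursion (4) has another fixed point, which at some pair gives probability at most $1/2$ to the true return.*

In the construction, misplaced mass falls between atoms after an exploratory action, while correctly placed mass does not. Each error therefore creates negative mass, and thresholding turns that into further error. A long enough loop makes the process self-sustaining. Hence no radius depending only on $\gamma$ and $\lambda$ makes (4) a contraction, in any metric.

## 5. Learning without signed measures

Tang et al. (2024) suggest that a convergent algorithm has to represent signed measures. Our lower bounds support this for weight-based rules, but the need disappears once the rule uses the locations of the atoms. Let $\Pi_+\nu$ be the *probability distribution* on the grid that is closest to $\nu$ in $\ell_2$.

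**Lemma 3 (Cramér projection onto distributions).** *The operator $\Pi_+\mathcal A$ has Lipschitz constant at most*

$$\beta=\frac{\sqrt\gamma\,(1-\lambda+2\kappa)}{1-\lambda\sqrt\gamma}\le\beta_2$$

*under $\bar\ell_2$. If $\beta<1$, its unique fixed point satisfies (2) with $\beta$ in place of $\beta_2$.*

Computing $\Pi_+$ amounts to minimizing the squared Cramér loss over the simplex. The gradient of this loss is affine in the target, so sampled signed targets give unbiased gradients (cf. Bellemare et al., 2017b).

## 6. Related work

**Off-policy Q(λ).** Harutyunyan et al. (2016) introduced the value-based operator and its contraction radius. Ok et al. (2026) give sufficient conditions for its truncated version. Kozuno et al. (2021) exhibit an oscillation of value-based control at $\lambda=1$. Our failures have a different origin: they occur in policy evaluation, including where the value-based and signed operators both contract. That the Retrace condition suffices for distributional learning is due to Tang et al. (2022). Corollary 1 supplies the converse for the C51 loss.

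**Signed representations.** Signed categorical measures also appear in linear and multivariate distributional RL (Bellemare et al., 2019; Wiltzer et al., 2024). Lyle et al. (2019) show that tabular categorical updates reproduce the means of value-based updates. Theorems 1 and 2 show that a softmax fitted to signed targets loses this property even in the limit. The error bound in Lemma 3 follows the argument of Rowland et al. (2018, Proposition 3).

**Thresholding.** For a fixed target, Lemma 1 is an instance of a known principle: gradient descent on an unbounded convex function approaches the gradient of least norm (see Hirai and Sakabe, 2024). We give a short proof that allows moving targets. The same thresholding is used to repair negative density estimates, where it never increases the $L^2$ error of the density (Glad et al., 2003).

## 7. Conclusion

The guarantees of signed distributional Q(λ) extend to Q(λ)-C51 only where its expected targets are not signed. Beyond that range there is a bias of sharp order, shared by all weight-based rules, and no contraction radius valid for all grids. A Cramér projection onto distributions avoids both problems.

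Our results concern tabular logits, expected gradients and untruncated traces. They do not measure the effect in a deep agent. Theorem 3 uses an uneven grid, and we leave open whether it holds on evenly spaced ones.

# Appendices

## A. The chain used in Theorems 1 and 2

Let $h=1/M$. Write $S$ for the pushforward by $z\mapsto\gamma z$, and $\check\nu$ for the image of $\nu$ under $z\mapsto-z$. Call $\nu$ *even* if $\check\nu=\nu$. Both $S$ and $\Pi_c$ preserve evenness. Properties 2 and 3 of a weight-based rule give the following fact.

**Symmetry.** If the positive part of a target is even, then the output is even and lies in the support of that positive part. In particular, the output has mean zero.

**Rounding residual.** Let $u\in(0,1]$, let $s$ be the fractional part of $u/h$, and put

$$D=\delta_{-u}-\Pi_c\delta_{-u},\qquad v_j=\gamma^ju,\qquad c_j=\gamma^js(1-s).$$

The measure $S^j\Pi_c\delta_{-u}$ has weight $1-s$ at $-v_j+\gamma^jsh$ and weight $s$ at $-v_j-\gamma^j(1-s)h$. So if $j\ge1$ and $v_j$ is an atom,

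$$\Pi_cS^jD=c_j\big(2\delta_{-v_j}-\delta_{-v_j-h}-\delta_{-v_j+h}\big).\tag{5}$$

**The MDP.** The states are $x_0,\dots,x_n$. The parameters are $u$, a number $\rho\in(0,1)$, and finitely supported measures $\nu_t\ge0$ on $[-1,1]$ of mass $1-\rho$. Actions in $B$ are *exits*. The others are *walks*; at least one exists because $\lambda<1$.

- An exit ends the episode with reward $-u$.
- A walk at $x_0$ ends the episode with reward $0$.
- A walk at $x_t$, $t\ge1$, moves to $x_{t-1}$ with reward $0$ with probability $\rho$. Otherwise it ends the episode with a reward drawn from $\nu_t/(1-\rho)$.

The grid covers this MDP. Adding atoms outside $[-1,1]$ would change nothing below.

**The back-up.** An exit has back-up $\delta_{-u}$, so by property 1 its estimate is $\Pi_c\delta_{-u}$ for all $k\ge1$. Let $V_t$ be the back-up of $\eta_k$ at a walk from $x_t$, and put $\lambda'=\lambda-w$. Then $V_0=\delta_0$, and for $k\ge1$ equation (1) reads

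$$V_t=\nu_t+\rho S\big[\lambda'V_{t-1}+H_{t-1}+\pi(B)\delta_{-u}+\kappa D\big],\tag{6}$$

where $H_t=\sum_{a\notin B}(\pi-\lambda\mu)(a)\,\eta_k(x_t,a)\ge0$.

**The true value.** Let $Q_t$ be the true value of a walk at $x_t$, and let $\bar\nu_t=\int z\,d\nu_t$. Then

$$Q_t=\bar\nu_t+\rho\gamma\big[(1-\pi(B))Q_{t-1}-\pi(B)u\big].$$

Suppose that the $H_t$ are even, and let $f_t$ be the mean of $V_t$. Since $D$ has first moment zero, (6) gives $f_t=\bar\nu_t+\rho\gamma[\lambda'f_{t-1}-\pi(B)u]$. Subtracting,

$$Q_t=\rho\gamma(1-\pi(B))Q_{t-1}+f_t-\rho\gamma\lambda'f_{t-1}.$$

In both constructions, $\nu_t$ and $f_t$ do not depend on $n$, and $f_t$ converges to some $f$. Hence

$$\lim_{n\to\infty}Q_n=f\,\frac{1-\rho\gamma\lambda'}{1-\rho\gamma(1-\pi(B))}.\tag{7}$$

## B. Proofs

### Proof of Lemma 1

Let $p^*=\mathrm{sp}(q)$ and $F(\theta)=\mathrm{KL}(p^*\|p_\theta)$. Up to a constant,

$$F(\theta)=\log\sum_ie^{\theta_i}-\langle p^*,\theta\rangle.$$

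Thus $F$ is convex, its gradient is $p_\theta-p^*$, its Hessian is at most the identity, and it is $2$-Lipschitz in the supremum norm.

Let $v=q-p^*$. Then $v_i\le\chi$ for all $i$, with equality on the support of $p^*$. Hence $F(\theta+\sigma v)\le F(\theta)$ for every $\theta$. The update is

$$\theta_{k+1}=\theta_k-\sigma\nabla F(\theta_k)+\sigma v+\sigma(q_k-q),$$

so the descent inequality for smooth functions gives

$$F(\theta_{k+1})\le F(\theta_k)-\tfrac\sigma2\|p_{\theta_k}-p^*\|_2^2+2\|q_k-q\|_\infty.$$

Fix $\xi>0$. Since $\mathrm{KL}(p^*\|\cdot)$ is continuous at $p^*$, the distance $\|p_\theta-p^*\|_2$ is bounded away from zero on $\{F\ge\xi\}$. So for large $k$, $F$ falls by a fixed amount whenever it is at least $\xi$, and it never rises by more than $\xi$. Therefore $\limsup F(\theta_k)\le2\xi$, and so $F(\theta_k)\to0$.

By convexity, $F(\theta^-_{k+1})\le(1-\tau)F(\theta^-_k)+\tau F(\theta_{k+1})$, so $F(\theta_k^-)\to0$ too. Pinsker's inequality gives the first claim.

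On an acyclic MDP, (1) shows that each target is a continuous function of the estimates at later states only. Backward induction gives both uniqueness of the fixed point and convergence to it. ∎

### Proof of Theorem 1

**Construction.** Take an integer $j$ with $1\le j\le\gamma M$, and set $u=jh/\gamma$. Then $v:=v_1=jh$ is an atom. Write $c=c_1\le1/4$, and define

$$G^+=\delta_{-v}+2c\,\delta_v+c\,\delta_{-v+h},\qquad G^-=S\Pi_c\delta_{-u},\qquad G=G^+-G^-.$$

Thus $G=SD+2c\delta_v+c\delta_{-v+h}$, and by (5),

$$\Pi_cG=2c(\delta_v+\delta_{-v})-c\,\delta_{-v-h}.$$

Set $\rho=1/(1+4w)$ and

$$\nu_t=\rho\pi(B)\delta_v+\rho\kappa c\,(2\delta_v+\delta_{-v+h})+\mathbf 1_{t\ge2}\,\rho^2\lambda'\kappa\,S(G^-+\check G^+)+r_t\delta_0.$$

The first three terms have total mass at most $\rho(\pi(B)+(2+6c)\kappa)\le4\rho w=1-\rho$. So we can choose $r_t\ge0$ to make the mass exactly $1-\rho$.

**Learned value.** We show by induction on $t$ that, for all $k\ge t$:

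- $V_t=E_t+\mathbf 1_{t\ge1}\rho\kappa G$, where $E_t\ge0$ is even and supported in $[-v,v]$;
- for every walk $a$, the estimate $\eta_{k+1}(x_t,a)$ is even and supported in $[-v,v]$.

Both hold for $t=0$. For $t\ge1$, substitution in (6) gives the first statement with

$$E_t=\rho S(\lambda'E_{t-1}+H_{t-1})+\rho\pi(B)(\delta_v+\delta_{-v})+\mathbf 1_{t\ge2}\,\rho^2\lambda'\kappa\,S(G^++\check G^+)+r_t\delta_0.$$

The target $\Pi_cV_t$ is then an even nonnegative measure on $[-v,v]$, minus a point mass at $-v-h$. The symmetry fact gives the second statement. Hence $Q_{\eta_k}(x_n,a)=0$ for every walk $a$ and all $k>n$.

**True value.** For $t\ge1$ we have $f_t=\rho\kappa c(v+h)$. By (7),

$$\lim_{n\to\infty}Q_n=\gamma s(1-s)\,(j+1)h\;\frac{\kappa\,(1-\rho\gamma\lambda')}{1-\gamma+4w+\gamma\pi(B)}.\tag{8}$$

It remains to choose $j$. Put $d=(1-\gamma)/\gamma\le1/2$, so that $s$ is the fractional part of $jd$. Start at $j=\lfloor\gamma M\rfloor$ and decrease $j$. Steps of size $d$ cannot skip the arc $[1/4,3/4]$, so $s$ enters it within $\lceil1/(2d)\rceil\le1/d$ steps. At that point

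$$j+1>\gamma M-1/d\ge\tfrac34\gamma M\ge M/2,\qquad\gamma s(1-s)\ge1/8.$$

In particular $j\ge1$. The limit (8) now strictly exceeds the claimed bound, so a large enough $n$ suffices. The statement about Q(λ)-C51 follows from Lemma 1. ∎

For the example in Section 4.1, take $M=25$ and $j=24$. Then $\gamma s(1-s)=2/11$, $\kappa=w=0.004$ and $\lambda'=0.396$. After rescaling by $10$, (8) equals $0.1717\ldots$

### Proof of Theorem 2

**Construction.** Write $\gamma=\mathsf p/\mathsf q$ in lowest terms, so $\mathsf p\ge2$. Put

$$u=(\mathsf p-1)/\mathsf p\ge1/2,\qquad s=\lfloor\mathsf p/2\rfloor/\mathsf p,$$

so that $s(1-s)\ge2/9$. Define $v_j$ and $c_j$ from these values. Let $\rho=1/(1+w)$, $\omega_j=\rho\kappa(\rho\lambda')^{j-1}$, and

$$\nu_t=\big(\rho\pi(B)+2\omega_1c_1\big)\delta_{v_1}+\sum_{j=2}^t2\omega_j(c_{j-1}-c_j)\,\delta_{-v_j}+r_t\delta_0.$$

Without the last term, the mass is at most $\rho\pi(B)+4\omega_1c_1\le\rho w=1-\rho$. Again we choose $r_t\ge0$ to make up the difference. This MDP does not depend on $M$.

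**Grids.** Given $n$, take $M=\mathsf q^nM'$, where

$$(\mathsf p-1)\mathsf q^nM'\equiv\lfloor\mathsf p/2\rfloor\pmod{\mathsf p}.$$

The solutions form an arithmetic progression, because $(\mathsf p-1)\mathsf q^n$ is coprime to $\mathsf p$. For these $M$, the fractional part of $uM$ is $s$. Also, $v_jM=(\mathsf p-1)\mathsf p^{j-1}\mathsf q^{n-j}M'$ is an integer for $1\le j\le n$, so each $v_j$ is an atom.

Let $\Lambda_t=\{0,\pm v_1,\dots,\pm v_t\}$. After discarding finitely many $M$, the points of $\Lambda_n$ are at least $2h$ apart.

**Learned value.** Define $G_j=S^jD+2c_j\delta_{v_j}$. Then

$$SG_{j-1}=G_j+2(c_{j-1}-c_j)\delta_{v_j},$$

and by (5),

$$\Pi_cG_j=2c_j(\delta_{v_j}+\delta_{-v_j})-c_j(\delta_{-v_j-h}+\delta_{-v_j+h}).$$

We show by induction on $t$ that, for all $k\ge t$:

- $V_t=E_t+\sum_{j=1}^t\omega_jG_j$, where $E_t\ge0$ is even and supported on $\Lambda_t$;
- for every walk $a$, the estimate $\eta_{k+1}(x_t,a)$ is even and supported on $\Lambda_t$.

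Both hold for $t=0$. For $t\ge1$, substitution in (6) gives the first statement with

$$E_t=\rho S(\lambda'E_{t-1}+H_{t-1})+\rho\pi(B)(\delta_{v_1}+\delta_{-v_1})+\sum_{j=2}^t2\omega_j(c_{j-1}-c_j)(\delta_{v_j}+\delta_{-v_j})+r_t\delta_0.$$

The target $\Pi_cV_t$ is even and nonnegative on $\Lambda_t$, and nonpositive elsewhere. The symmetry fact gives the second statement. So the learned value of a walk at $x_n$ is zero for $k>n$.

**True value.** Here

$$f_t=\sum_{j=1}^t2\omega_jc_jv_j\ \longrightarrow\ \frac{2s(1-s)u\gamma^2\rho\kappa}{1-\rho\lambda'\gamma^2}.$$

By (7),

$$\lim_{n\to\infty}Q_n=2s(1-s)u\gamma^2\cdot\frac{1-\rho\lambda'\gamma}{1-\rho\lambda'\gamma^2}\cdot\frac{\kappa}{1-\gamma+w+\gamma\pi(B)}.$$

The middle factor is at least $1/(1+\gamma)$. The first two factors together are therefore at least $\frac29\cdot\frac{\gamma^2}{1+\gamma}\ge\frac8{135}>\frac1{17}$. Since $\pi(B)\le w$, a large enough $n$ suffices. ∎

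### Proof of Lemma 2

If $\kappa>(1-\gamma)/4$ the bound is trivial, so assume otherwise.

Let $N$ be the largest negative mass among the back-ups $\mathcal A\eta_k(x,a)$. By (1), $N\le\lambda N+\kappa$, so $N\le\kappa/(1-\lambda)$. The projection $\Pi_c$ preserves means and does not increase negative mass.

Write a target as $q=q^+-q^-$. Then $p-q=q^--(q^+-p)$ is a difference of two nonnegative measures with the same mass, which is at most $N$. So the rule shifts each mean by at most $N(z_m-z_1)$.

Take means in (1), subtract the same equation for $\eta^\pi$, and use $\sum_b|\pi-\lambda\mu|(b|y)\le1-\lambda+2\kappa$. For $e_k=\|Q_{\eta_k}-Q^\pi\|_\infty$ we obtain

$$e_{k+1}\le\frac{\gamma(1-\lambda+2\kappa)}{1-\gamma\lambda}\,e_k+\frac{\kappa(z_m-z_1)}{1-\lambda}.$$

Therefore

$$\limsup_ke_k\le\frac{1-\gamma\lambda}{1-\lambda}\cdot\frac{\kappa(z_m-z_1)}{1-\gamma-2\gamma\kappa}.$$

The first factor is at most $2$ because $\lambda\le\gamma$. The last denominator is at least $(1-\gamma)/2$. ∎

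### Proof of Corollary 1

If $\kappa>0$, Theorem 1 gives an error bounded away from zero for all large $M$.

If $\kappa=0$, all targets are distributions, so $\mathrm{sp}(\Pi_c\mathcal A\eta)=\Pi_+\mathcal A\eta$. Lemma 3, proved below, applies with $\beta\le\sqrt\gamma$. Together with Lemma 1, it bounds the error by $(M(1-\gamma))^{-1/2}$. ∎

### Proof of Theorem 3

Put $\kappa=\lambda\epsilon/2$, $\lambda'=\lambda-\kappa$ and $g=(1-\lambda)\kappa/6$. Choose integers $L,n\ge2$ with

$$\gamma^L\le1/4,\qquad g(1+g)^{n-1}\ge1.$$

**The MDP.** The states are $(j,i)$ with $1\le j\le n$ and $0\le i<L$. The index $j$ is cyclic, and $(j,L)$ denotes $(j+1,0)$. For $1\le i\le L$, the successor of $x=(j,i)$ is $x'=(j,i-1)$. Give each state a distinct offset $o(x)\in10\mathbb Z$.

- The action *walk* moves from $x$ to $x'$ with reward $o(x)-\gamma o(x')$. The exception is $x=(n,0)$, where it ends the episode with reward $o(x)$.
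- The states $(j,0)$ also have an action *detour*, which moves to $x'$ with reward $o(x)-\gamma o(x')+2$.

The policy $\pi$ always walks. The policy $\mu$ takes each detour with probability $\epsilon/2$. The true return is $o(x)$ for a walk and $o(x)+2$ for a detour.

From now on we measure returns at $x$ relative to $o(x)$. With $W$ as in (1), let $U(x)=SW(x')$. The back-up of a walk is $U(x)$, except at $(n,0)$, where it is $\delta_0$. The back-up of a detour is $U(x)$ shifted by $2$. Equation (1) becomes

$$W(j,0)=(1-\lambda')\eta_{\rm walk}+\lambda'V_{\rm walk}+\kappa(V_{\rm detour}-\eta_{\rm detour}),\qquad W(j,i)=(1-\lambda)\eta_{\rm walk}+\lambda U(j,i),\tag{9}$$

where $1\le i<L$ and each term is taken at the state on the left.

**The grid.** Let $a_j=\gamma^{jL}$ for $1\le j\le n$, and define

$$I_j=\{0\}\cup[a_j,1],\qquad\Gamma_j=\{2+a_j/2,\ 4\},$$

$$J_j=I_j\cup(2+I_j)\quad(j<n),\qquad J_n=\{0\}\cup(2+I_n).$$

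Then $\Gamma_j$ is disjoint from $J_j$. Also $\gamma^L(J_j\cup\Gamma_j)\subset I_{j+1}$ for every $j$, including $j=n$.

Let $Z_j$ consist of $\Gamma_j$ and the endpoints of the components of $J_j$. There are at most six such endpoints. At state $(j,i)$, $1\le i\le L$, place atoms at $\gamma^iZ_j$. At $(j,0)$, also place atoms at $\{2\}\cup\Gamma_j$. The offsets keep the atoms of different states apart. Add two distant atoms so that the grid covers the MDP. All true returns are atoms, which proves claim 1.

**Supports.** Call an estimate *admissible* if:

- the walk at $(j,i)$, $1\le i\le L$, is supported in $\gamma^iJ_j$;
- the walk at $(n,0)$ equals $\delta_0$;
- the detour at $(j,0)$ is supported in $\{2\}\cup\Gamma_j$.

For an admissible estimate, $U(j,i)$ is supported in $\gamma^i(J_j\cup\Gamma_j)$ for $1\le i\le L$. Indeed, (9) preserves this property, and its solution is the total-variation limit of its iterates.

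The only mass of $U(j,i)$ on $\gamma^i\Gamma_j$ comes from the term $-\kappa\eta_{\rm detour}$. It is nonpositive, with total $-\kappa\lambda^{i-1}d_j$, where $d_j$ is the mass that the detour estimate at $(j,0)$ gives to $\Gamma_j$.

Projection moves no mass between the components of $\gamma^i(J_j\cup\Gamma_j)$. So each walk target has at most six positive entries, all in $\gamma^iJ_j$. The detour target at $(j,0)$ has weight $U(j,0)(\{0\})$ at $2$, and the rest on $\Gamma_j$. Hence (4) preserves admissibility.

**Misplaced mass.** Let $e(x)=1-\eta(x,\text{walk})(\{0\})$ and $y(x)=1-U(x)(\{0\})$. By (9),

$$\begin{aligned}
y(n,1)&=0,\\
y(j,1)&=(1-\lambda')e(j,0)+\lambda'y(j,0)&&(j<n),\\
y(j,i+1)&=(1-\lambda)e(j,i)+\lambda y(j,i)&&(1\le i<L).
\end{aligned}\tag{10}$$

In particular, $y\in[0,1]$.

The negative mass of any target $q$ equals $\sum_i\min\{(q_i)_+,\chi\}$. At $(j,1)$ it is at least $\kappa d_j$ and at most $6\chi$, so $\chi\ge\kappa d_j/6$. The next iterate therefore satisfies

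$$d_j^{\rm new}\ge y(j,0),\qquad e^{\rm new}(x)\ge y(x)\ \ \text{for }x\ne(n,0),\qquad e^{\rm new}(j,1)\ge\min\{1,\ y(j,1)+\kappa d_j/6\}.\tag{11}$$

**An invariant set.** For $\xi\in(0,1/2]$, let $\xi_j=\xi(1+g)^{j-n}$ for $1\le j\le n$. Let $\phi_j=\xi_j$ for $j<n$, and $\phi_n=0$. By the choice of $n$,

$$\phi_j+g\xi_j\ge\xi_{j+1}$$

for every $j$, with $\xi_{n+1}=\xi_1$. Let $K_\xi$ be the set of admissible estimates with

$$d_j\ge\xi_j,\qquad e(j,0)\ge\phi_j,\qquad e(j,1)\ge\phi_j+\kappa\xi_j/6,\qquad e(j,i)\ge\xi_{j+1}\ \ (2\le i<L).$$

For an estimate in $K_\xi$, apply (10) around the loop, starting from $(n,1)$. This gives $y(j,1)\ge\phi_j$, then $y(j,2)\ge\phi_j+g\xi_j$, and so $y(j,i)\ge\xi_{j+1}$ for $2\le i\le L$. By (11), the next iterate is again in $K_\xi$.

The set $K_\xi$ is compact and convex, and it excludes $\eta^\pi$. It contains an estimate obtained from $\eta^\pi$ by moving mass at most $2\xi$ at each pair. Letting $\xi\to0$ proves claim 2.

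The map in (4) is continuous, so Brouwer's theorem gives a fixed point in $K_{1/2}$. That fixed point has $d_n\ge1/2$, which proves claim 3. ∎

### Proof of Lemma 3

The pushforward by $\mathrm b_{r,\gamma}$ multiplies Cramér distances by $\sqrt\gamma$. By (1) and the triangle inequality,

$$\bar\ell_2(\mathcal A\eta,\mathcal A\eta')\le\sqrt\gamma\,\big[\lambda\,\bar\ell_2(\mathcal A\eta,\mathcal A\eta')+(1-\lambda+2\kappa)\,\bar\ell_2(\eta,\eta')\big].$$

All these distances are finite, so $\mathcal A$ is $\beta$-Lipschitz. The map $\Pi_+$ is a projection onto a closed convex set in a Hilbert space, and is therefore non-expansive. We have $\beta\le\beta_2$ because $2\kappa\le\lambda\epsilon$ and $(1-\lambda\sqrt\gamma)^2\ge(1-\lambda)(1-\lambda\gamma)$.

Now let $\beta<1$ and $\eta=\Pi_+\mathcal A\eta$. Since $\Pi_c\eta^\pi$ consists of distributions, $\Pi_+\mathcal A\eta^\pi=\Pi_c\eta^\pi$. Hence $\bar\ell_2(\eta,\Pi_c\eta^\pi)\le\beta\,\bar\ell_2(\eta,\eta^\pi)$. Orthogonality of $\Pi_c$ gives

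$$\bar\ell_2(\eta,\eta^\pi)^2\le\beta^2\,\bar\ell_2(\eta,\eta^\pi)^2+\bar\ell_2(\Pi_c\eta^\pi,\eta^\pi)^2,$$

and rearranging completes the proof. ∎
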